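\documentclass[11pt]{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[round]{natbib}

\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{defn}{Definition}
\newcommand{\mbf}[1]{\boldsymbol{#1}}
\newcommand{\y}{\mbf{y}}
\newcommand{\z}{\mbf{z}}
\newcommand{\bth}{\mbf{\theta}}
\newcommand{\Sg}{\mbf{\Sigma}}
\newcommand{\KL}{\mathrm{KL}}
\DeclareMathOperator{\arccosh}{arccosh}

\begin{document}

\title{How much time probable concavity saves\\ in Correlated Topic Models}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Than and Ho suggested that MAP inference in the \emph{Correlated Topic Model} (CTM) is easy for most documents, because a prior of high precision makes the objective concave with high probability. We determine how much running time this saves. Suppose that there are $K$ topics, that the precision matrix has eigenvalues in $[\lambda,\Lambda]$, and that the model itself generates a document of $N\ge K$ words. Put $s=\min\{K\Lambda/\lambda^2,\sqrt{NK}/\lambda\}$. We construct probably concave models in which almost every generated document encodes a prescribed Max-Cut instance with $\Omega(s)$ vertices. We then give an algorithm that reaches the global maximum in time $\exp(\tilde O(s))$, for every model and almost every generated document. For polynomially related parameters with $\lambda\ll K$ and $\lambda\ll\Lambda\ll\lambda^2$, the exponent $s$ is thus optimal up to a factor $K^{o(1)}$ under the randomized Exponential Time Hypothesis. For sparse precision matrices and long documents, concavity with probability $p$ corresponds to the exponent $K/\log\frac{1}{1-p}$.
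\end{abstract}

\section{Introduction}

Inferring the topic mixture of a document is the inner loop of most algorithms for topic models. In the Correlated Topic Model of \citet{BL07}, the mixture has a logistic-normal prior, and its maximum a posteriori (MAP) estimate solves a non-concave problem. For latent Dirichlet allocation, \citet{SR11} showed that the corresponding problem is NP-hard on documents chosen by an adversary. This leaves room for fast algorithms on the documents that a model actually generates. \citet{AGKMM16} recover sparse mixtures from such documents when the topic matrix is well conditioned, and \citet{TD15} study the convergence of a stochastic method to stationary points. Neither work concerns the global maximum in CTM.

\citet{TH13} offered an explanation of why CTM should be easy in practice. Let $\lambda\ge 1$ be the least eigenvalue of the precision matrix and $\sigma$ its largest diagonal entry. They state that the objective is concave, at a point drawn from the prior, with probability at least
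\begin{equation}\label{eq:p}
p=1-(K-1)^2e^{-(\lambda-1)^2/(2\sigma)}.
\end{equation}
This tends to $1$ when $\lambda^2/\sigma\gg\log K$, and they suggest that most instances can then be solved efficiently. They do not derive a running time from $p$. In this paper we ask what the best possible running time is.

The answer is governed by the number
\begin{equation}\label{eq:s}
s=\min\left\{\frac{K\Lambda}{\lambda^2},\ \frac{\sqrt{NK}}{\lambda}\right\},
\end{equation}
where $\Lambda$ is the largest eigenvalue of the precision matrix and $N\ge K$ is the length of the document. Our first result is a lower bound. Given a bounded-degree graph with $\Theta(s)$ vertices, we construct a probably concave model in which the MAP value of almost every generated document reveals the maximum cut of the graph up to a small relative error. The reduction has no control over the document, and it tolerates an error of order $K$ in the log-posterior.

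Our second result shows that no better lower bound exists, apart from logarithmic factors in the exponent. For every model and almost every generated document, the global maximum can be found by solving $\exp(\tilde O(s))$ concave programs. No assumption is made on the topics or on the prior mean. We know of no earlier published lower bound for this problem on generated documents, nor of an algorithm with such a guarantee.

When each row of the precision matrix has boundedly many nonzero entries, as in our examples, $\Lambda$ and $\sigma$ have the same order. So the ratio $\lambda^2/\sigma$ identified by Than and Ho does control the cost of inference on long documents: it divides the exponent $K$. At their threshold $\lambda^2/\sigma\approx\log K$ the problem is still almost fully exponential, and it remains superpolynomial at $\lambda^2/\sigma=K^{0.99}$.

\medskip
\textsc{Organization:}
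Section~\ref{sec:typical} defines the problem. Section~\ref{sec:lower} contains the construction and the lower bound, and Section~\ref{sec:upper} contains the algorithm. Section~\ref{sec:end} discusses the scope of both.

\medskip
\textsc{Notation:}
Vectors and matrices are bold, $\|\cdot\|$ is the Euclidean norm, and logarithms are natural. Logarithms of vectors and the product $\circ$ are taken entrywise. The symbol $\tilde O$ hides powers of $\log(N+\Lambda)$.

\smallskip\noindent
\begin{tabular}{rl}
$\Delta_K$, $\overline{\Delta}_K$: & the unit simplex in $\mathbb{R}^K$ and its interior, $K\ge2$.\\
$\beta_{kj}$: & the probability of word $j$ in topic $k$.\\
$\mbf{d}$: & a vector of word counts, with $\sum_j d_j=N\ge K$.\\
$\mbf{\mu},\Sg$: & the mean and covariance of the Gaussian prior on $\mathbb{R}^{K-1}$.\\
$\mbf{1}$: & the all-ones vector in $\mathbb{R}^{K-1}$.\\
$\KL$: & the Kullback--Leibler divergence.
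\end{tabular}

\section{Typical instances of MAP inference}\label{sec:typical}

We describe a mixture $\bth\in\overline{\Delta}_K$ by its log-ratios $\y\in\mathbb{R}^{K-1}$. With the convention $y_K=0$,
\[
\theta_k=e^{y_k}/Z(\y),\qquad Z(\y)=\sum_{k=1}^K e^{y_k}.
\]
CTM generates a document by drawing $\y^\circ\sim\mathcal{N}(\mbf{\mu},\Sg)$ and then drawing $N$ independent words from $\sum_k\theta^\circ_k\mbf{\beta}_k$. The MAP problem of \citet{TH13} is to maximize $\ell(\bth)+LN(\bth)$ over $\overline{\Delta}_K$, where
\[
\ell(\bth)=\sum_{j:\,d_j>0} d_j\log\sum_{k=1}^K\theta_k\beta_{kj},\qquad
LN(\bth)=-\frac12(\y-\mbf{\mu})^t\Sg^{-1}(\y-\mbf{\mu})-\sum_{k=1}^K\log\theta_k .
\]
We have $-\sum_k\log\theta_k=K\log Z(\y)-\mbf{1}^t\y$. Completing the square and dropping a constant turns the objective into
\begin{equation}\label{eq:F}
F(\y)=\ell(\bth)+K\log Z(\y)-Q(\y),\qquad
Q(\y)=\frac12(\y-\mbf{c})^t\Sg^{-1}(\y-\mbf{c}),
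\end{equation}
with $\mbf{c}=\mbf{\mu}-\Sg\mbf{1}$. The maximum is attained, since $\ell\le0$ and $\log Z$ grows at most linearly.

\begin{defn}[typical instances]
For $1\le\lambda\le\Lambda$, a \emph{$(\lambda,\Lambda)$-model} is a CTM in which all eigenvalues of $\Sg^{-1}$ lie in $[\lambda,\Lambda]$. An algorithm \emph{solves typical instances with error $\epsilon$} if, given any such model and a document generated by it, it returns $\y$ with $F(\y)\ge\max F-\epsilon$ with probability at least $2/3$. The probability is over the document and the algorithm's own randomness.
\end{defn}

Concavity in $\bth$ depends on the vector $\z=\nabla Q(\y)=\Sg^{-1}(\y-\mbf{\mu})+\mbf{1}$. For a direction $\mbf{h}$ with $\sum_kh_k=0$, put $u_k=h_k/\theta_k$, and $v_k=u_k-u_K$ for $k<K$. Along $\mbf{h}$, the first two derivatives of $y_k$ are $v_k$ and $u_K^2-u_k^2$. Hence
\begin{equation}\label{eq:hess}
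\mbf{h}^tLN''\mbf{h}=-\mbf{v}^t\Sg^{-1}\mbf{v}+\sum_{k=1}^Ku_k^2+\sum_{k<K}(z_k-1)(v_k^2+2u_Kv_k).
\end{equation}
The first term is at most $-\lambda\|\mbf{v}\|^2$, and the term $z_kv_k^2$ competes with it once $z_k$ has order $\lambda$. We will count such coordinates as follows.

\begin{defn}[defect]
The \emph{defect} of a point $\y$ is $\tau(\y)=\sum_{k<K}\min\{1,z_k^2/\lambda^2\}$.
\end{defn}

Let $n_k=\sum_jd_j\theta_k\beta_{kj}/\sum_l\theta_l\beta_{lj}$ be the expected number of words assigned to topic $k$, so that $\sum_kn_k=N$. At a stationary point of $F$ we have
\begin{equation}\label{eq:stat}
z_k=n_k-(N-K)\theta_k\qquad(k<K).
\end{equation}
In particular, $|z_k|\le N$, $\|\z\|_1\le2N$ and $\|\y-\mbf{c}\|\le2N$ there. Finally, the chi-square tail bound of \citet[Lemma 1]{LM00} gives
\begin{equation}\label{eq:chi}
\Pr\left((\y^\circ-\mbf{\mu})^t\Sg^{-1}(\y^\circ-\mbf{\mu})>5K\right)\le e^{-K}.
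\end{equation}

\section{A lower bound for typical instances}\label{sec:lower}

Let $G$ be a loopless graph with $m$ vertices and degrees at most $D$. Parallel edges are allowed. Define a symmetric matrix $\mbf{M}$ and a number $q(G)$ by
\[
\mbf{b}^t\mbf{M}\mbf{b}=\|\mbf{b}\|^2+\frac1{2D}\sum_{ij\in E(G)}(b_i+b_j)^2,\qquad
q(G)=\min_{\mbf{\xi}\in\{-1,1\}^m}\frac{\mbf{\xi}^t\mbf{M}\mbf{\xi}}{m}.
\]
The eigenvalues of $\mbf{M}$ lie in $[1,2]$, and so does $q(G)=1+\frac{2}{Dm}(|E(G)|-\mathrm{maxcut}(G))$. For $q\in[1,2]$ let
\[
\Phi(q)=\max_{Y\ge0}\left\{\log(2+2Y)-\frac{qY}4\right\}=\log\frac8q-1+\frac q4 .
\]
The maximum is at $Y=4/q-1\in[1,3]$. We have $\Phi\ge\log2$ and $\Phi'\le-1/4$. Write $\hat\ell=\sum_jd_j\log(d_j/N)$, which can be computed from the document alone.

\begin{thm}\label{thm:lower}
For every $D\ge1$ and $\gamma\in(0,1)$ there are constants $B$ and $C$ with the following property. Let $K,N,\lambda,\Lambda$ be positive integers with
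\begin{equation}\label{eq:range}
N\ge CK,\qquad K\ge C\lambda,\qquad \Lambda\ge C\lambda,\qquad \lambda^2\ge C\Lambda\log K .
\end{equation}
Let $G$ have degrees at most $D$ and $m$ vertices, where $s/(16B)\le m\le s/(8B)$. Then one can construct, in time polynomial in $N$, a $(\lambda,\Lambda)$-model with $K$ topics such that:
\begin{enumerate}
\item[(a)] Each row of $\Sg^{-1}$ has at most $2D+2$ nonzero entries. With probability at least $1-5Ke^{-\lambda^2/(32\Lambda)}$ over $\bth$ drawn from the prior, the Hessian of $\ell+LN$ along the simplex is negative definite at $\bth$ for every document.
\item[(b)] With probability $1-O(1/\log K)$, a generated document of $N$ words satisfies
\[
\left|\max F-\hat\ell-K\Phi(q(G))\right|\le\gamma K/10 .
\]
\end{enumerate}
\end{thm}

Part (a) says that the model is probably concave, with the probability in (\ref{eq:p}) up to the constant in the exponent.\footnote{We prove this directly and do not use Theorem 1 of \citet{TH13}. The proof of their Lemma 1 treats as semidefinite a matrix that has principal minors $-(z_i+1)^2$, in their notation.} Part (b) says that almost every member of its family of inference problems is as hard as estimating the maximum cut of $G$.

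The cost of that estimate is known. The randomized Exponential Time Hypothesis (ETH) asserts that 3-SAT with $n$ variables has no randomized algorithm with running time $2^{cn}$, for some $c>0$. Randomized Gap-ETH asserts the same for distinguishing satisfiable formulas with $O(n)$ clauses from those in which every assignment violates some fixed fraction of the clauses \citep{D16,MR17}. We use the following consequence of the sparsification lemma \citep{IPZ01}, the PCP theorem with size $n(\log n)^{O(1)}$ \citep{D07}, and the linear-size reductions to bounded-degree Max-Cut \citep{PY91}.

\begin{quote}
Under either hypothesis there are $D$ and $\gamma$ for which estimating $q(G)$ within $\gamma$, with success probability $0.6$, is hard. Under randomized ETH it cannot be done in time $\exp(m^{1-\epsilon})$ for any $\epsilon>0$. Under randomized Gap-ETH it cannot be done in time $\exp(o(m))$.
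\end{quote}

\begin{cor}\label{cor:lower}
Fix rationals $0<\kappa<\alpha<1$ and $\nu>0$. Let $\lambda=\lceil K^\alpha\rceil$, $\Lambda=\lceil K^{\alpha+\kappa}\rceil$, $N=\lceil K^{1+\nu}\rceil$, and
\[
\zeta=1-\alpha+\min\{\kappa,\nu/2\}.
\]
Under randomized ETH there is $\epsilon_0>0$ such that typical instances cannot be solved with error $\epsilon_0K$ in time $\exp(K^{\zeta'})$ for any $\zeta'<\zeta$. Under randomized Gap-ETH the same holds for time $\exp(o(K^\zeta))$.
\end{cor}

\begin{proof}
For large $K$, the conditions (\ref{eq:range}) hold and $s=(1+o(1))K^\zeta$. So every large $m$ lies in the range of Theorem~\ref{thm:lower} for some $K=\Theta(m^{1/\zeta})$. Given $G$, construct the model, generate a document, run the algorithm, and evaluate $F$ at its output. Take $\epsilon_0=\gamma/10$. With probability $2/3-o(1)$ we obtain $\Phi(q(G))$ within $\gamma/5+o(1)$, and hence $q(G)$ within $\gamma$.

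The only irrational parameters in the construction are logarithms in $\mbf{\mu}$. Rounding them to $O(\log N)$ bits changes the law of the document by $o(1)$ in total variation. It changes $\max F$ by $o(1)$, because all maximizers lie within distance $2N$ of $\mbf{c}$.
\end{proof}

The same proof applies near the threshold of Than and Ho. For example, $\lambda=\lceil\sqrt K\rceil$, $\Lambda=\lfloor K/\log^2K\rfloor$ and $N=K^2$ give models that are concave with probability tending to $1$, and whose typical instances cannot be solved in time $\exp(o(K/\log^2K))$ under randomized Gap-ETH.

\subsection{Proof of Theorem \ref{thm:lower}}

We first choose a large integer $\rho$, then an integer $B$ that is large in terms of $\rho$, and we set $C=B^4$. For the rest of Section~\ref{sec:lower}, $o(1)$ denotes a quantity that tends to $0$ as $B\to\infty$ with $\rho$ fixed, uniformly in everything else, and $o(\delta)$ means $\delta\cdot o(1)$. Put
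\[
\delta=\frac{K}{8m\lambda},\qquad r=\left\lceil\frac{K}{\rho\lambda}\right\rceil .
\]
Let $h=s\lambda/K=\min\{\Lambda/\lambda,\sqrt{N/K}\}$. Then $h\ge B^2$ and $B/h\le\delta\le2B/h$. Together with (\ref{eq:range}), this gives
\begin{equation}\label{eq:scales}
\delta\le\frac2B,\quad \Lambda\delta\ge B\lambda,\quad N\delta^2\ge B^2K,\quad \lambda\delta\ge B\log K,\quad \frac K\rho\le r\lambda\le\frac{2K}\rho .
\end{equation}
We also have $\lambda\ge B^2\log K$ and $m+r\le K/(B\log K)$.

\medskip\noindent\textit{The model.}
The vocabulary has $m$ \emph{vertex words}, $r$ \emph{driver words} and one \emph{filler word}. There are four kinds of topics. For each kind we introduce coordinates that measure $\y-\mbf{c}$, and this also defines $\mbf{c}$.
\begin{enumerate}
\item Vertex $i$ has two \emph{twin topics} $i+$ and $i-$, which emit only vertex word $i$. Write $e^{y_{i\pm}}=e^{a_i\pm b_i}/(2m)$.
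\item There are $r$ \emph{driver topics}. Driver $l$ emits driver word $l$ with probability $1/(2-\delta)$, and otherwise a uniform vertex word. Write $e^{y_l}=(2-\delta)e^{x_l}/(\rho r)$.
\item Topic $K$, for which $y_K=0$, emits a uniform driver word.
\item All remaining topics are \emph{fillers}, which emit only the filler word. Write $e^{y_k}=e^{\omega_k}/(NK^2)$.
\end{enumerate}
The prior is defined by $\mbf{\mu}=\mbf{c}+\Sg\mbf{1}$ and
\begin{equation}\label{eq:Q}
Q=\Lambda\|\mbf{a}\|^2+\lambda\,\mbf{b}^t\mbf{M}\mbf{b}+\frac\lambda2\|\mbf{x}\|^2+\frac\lambda2\|\mbf{\omega}\|^2 .
\end{equation}
The twins contribute $2\|\mbf{a}\|^2+2\|\mbf{b}\|^2$ to $\|\y-\mbf{c}\|^2$. So the eigenvalues of $\Sg^{-1}$ equal $\Lambda$ in the directions $\mbf{a}$, and lie in $[\lambda,2\lambda]$ in the others. The bound on the number of nonzero entries follows from (\ref{eq:Q}).

Put $t_i=e^{a_i}\cosh b_i$ and $X=\frac1{\rho r}\sum_le^{x_l}$. At the point $\y$, word $j$ has probability $P_j=W_j/Z$, where $W_j=\sum_ke^{y_k}\beta_{kj}$ and $Z=\sum_jW_j$. For driver word $l$ and vertex word $i$,
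\begin{equation}\label{eq:W}
W_l=\frac{1+e^{x_l}/\rho}{r},\qquad W_i=\frac{(t_i-1+\delta)+(1-\delta)(1+X)}{m}.
\end{equation}
The driver words have total weight $1+X$. With $\hat{\mbf{P}}=\mbf{d}/N$, the objective is
\begin{equation}\label{eq:FKL}
F(\y)-\hat\ell=K\log Z-N\,\KL(\hat{\mbf{P}}\,\|\,\mbf{P})-Q .
\end{equation}

Here is the idea. The term $K\log Z$ pays an amount of order $K$ for enlarging the drivers. Together, the drivers emit almost the word distribution of the document, but they fall short on vertex words by a fraction $\delta$. The likelihood forces each pair of twins to make up the difference. Raising both twins is expensive, since that direction has precision $\Lambda$. It is cheaper to split them, with $b_i$ of order $\pm\sqrt\delta$, at a cost of order $\lambda\delta$ per pair. The payment therefore splits about $K/(\lambda\delta)$ pairs, and the best choice of signs is a maximum cut.

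The three lemmas below make this precise. A superscript $\circ$ refers to the point $\y^\circ$ that generated the document.

\begin{lem}\label{lem:event}
With probability $1-O(1/\log K)$, all of the following hold:
\begin{enumerate}
\item[(i)] $t_i^\circ=1+o(\delta)$, $|x_l^\circ|\le3/B$ and $|\omega_k^\circ|\le3/B$, uniformly in $i,l,k$;
\item[(ii)] the filler word does not occur, and $1/(4r)\le\hat P_l\le1/r$ for every driver word $l$;
\item[(iii)] $N\,\KL(\hat{\mbf{P}}\,\|\,\mbf{P}^\circ)\le K/B$.
\end{enumerate}
\end{lem}

\begin{lem}\label{lem:complete}
Under (i)--(iii), $\ \max F-\hat\ell\ge K\left(\Phi(q(G))-\log^2(4\rho)/\rho-o(1)\right)$.
\end{lem}

\begin{lem}\label{lem:sound}
Under (i)--(iii), $\ \max F-\hat\ell\le K\left(\Phi(q(G))+2/\rho+o(1)\right)$.
\end{lem}

\begin{proof}[Proof of Theorem \ref{thm:lower}]
Part (b) follows from the three lemmas when $\rho$ and then $B$ are large enough.

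For part (a), draw $\y$ from the prior. The coordinates of $\y-\mbf{\mu}$ have variance at most $1/\lambda$, and those of $\z-\mbf{1}$ have variance at most $\Lambda$. By Gaussian tail bounds and (\ref{eq:chi}), we have
\[
\|\y-\mbf{\mu}\|_\infty\le\frac12,\qquad \|\z-\mbf{1}\|_\infty\le\frac\lambda4,\qquad (\z-\mbf{1})^t\Sg(\z-\mbf{1})\le5K,
\]
except with probability $2Ke^{-\lambda/8}+2Ke^{-\lambda^2/(32\Lambda)}+e^{-K}\le5Ke^{-\lambda^2/(32\Lambda)}$. The entries of $\Sg\mbf{1}$ are $1/\lambda$ or $1/\Lambda$. Hence $\theta_k\le e^{y_k}\le2e^{c_k}$ for $k<K$, and
\[
K\sum_{k<K}\theta_k^2\le\frac{16K}{\rho^2r}+\frac{2K}{m}+1\le\lambda\left(\frac{16}\rho+16\delta+\frac1\lambda\right)\le\frac\lambda{100}.
\]
Consider a nonzero direction in (\ref{eq:hess}), scaled so that $\mbf{v}^t\Sg^{-1}\mbf{v}=1$. Then $\|\mbf{v}\|^2\le1/\lambda$. Since $\sum_k\theta_ku_k=0$, we have $u_K=-\sum_{k<K}\theta_kv_k$, and so $u_K^2\le1/(100K)$. Also $\sum_ku_k^2\le2\|\mbf{v}\|^2+2Ku_K^2$, and $|(\z-\mbf{1})^t\mbf{v}|\le\sqrt{5K}$ by Cauchy--Schwarz. Therefore
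\[
\mbf{h}^tLN''\mbf{h}\le-1+\frac2\lambda+\frac1{50}+\frac14+\frac{\sqrt5}5<0 .
\]
The likelihood $\ell$ is concave for every document, so (a) follows.
\end{proof}

\subsection{Proofs of Lemmas \ref{lem:event}, \ref{lem:complete} and \ref{lem:sound}}

\begin{proof}[Proof of Lemma \ref{lem:event}]
Each $a_i^\circ$ has mean $1/\Lambda$ and variance $1/(2\Lambda)$. Each $b_i^\circ$ has mean $0$ and variance at most $1/(2\lambda)$. Each $x_l^\circ$ and $\omega_k^\circ$ has mean and variance $1/\lambda$. With probability at least $1-2/K$, all of them lie within $2\sqrt{\log K}$ standard deviations of their means. By (\ref{eq:scales}) we have $\Lambda\delta^2\ge B^2\log K$. It follows that $|a_i^\circ|\le3\delta/B$, $(b_i^\circ)^2\le2\delta/B$, and $|x_l^\circ|,|\omega_k^\circ|\le3/B$. This proves (i).

Fix $\y^\circ$ satisfying (i). The filler word has weight at most $2/(NK)$, and (\ref{eq:W}) gives
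\begin{equation}\label{eq:true}
X^\circ\le2/\rho,\qquad Z^\circ=(2+o(1))(1+X^\circ),\qquad P_l^\circ=(1+o(1))/(2r).
\end{equation}
The filler word thus occurs with probability at most $2/K$. Since $N/r\ge B^2\log K$, the Chernoff bound gives the rest of (ii) with probability $1-O(1/K)$. Finally,
\[
\mathbb{E}\,N\,\KL(\hat{\mbf{P}}\,\|\,\mbf{P}^\circ)\le\mathbb{E}\,N\sum_j\frac{(\hat P_j-P_j^\circ)^2}{P_j^\circ}=m+r\le\frac K{B\log K},
\]
and (iii) follows from Markov's inequality.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:complete}]
Let $\mbf{\xi}$ attain $q=q(G)$, and let $Y=4/q-1\in[1,3]$. We choose a point at which each vertex word and each driver word has exactly $1+Y$ times its weight at $\y^\circ$. Set $\mbf{a}=0$ and $\mbf{\omega}=0$, and define $x_l$, $t_i$ and $b_i$ by
\[
1+\frac{e^{x_l}}\rho=(1+Y)\left(1+\frac{e^{x_l^\circ}}\rho\right),\quad
t_i-1+\delta=(1+Y)(t_i^\circ-1+\delta),\quad b_i=\xi_i\arccosh t_i .
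\]
This is possible because $t_i=1+\delta Y+o(\delta)>1$. We have $1+X=(1+Y)(1+X^\circ)$, so (\ref{eq:W}) gives the claimed weights.

The filler word has at most twice its weight at $\y^\circ$. Hence $(1+Y)(2-o(1))\le Z\le(1+Y)Z^\circ$. In particular, $P_j\ge P_j^\circ$ for every word that occurs, and (iii) gives $N\,\KL(\hat{\mbf{P}}\,\|\,\mbf{P})\le K/B$.

Next, $0\le x_l\le\log(4\rho)$, so the drivers contribute at most $K\log^2(4\rho)/\rho$ to $Q$. Uniformly in $i$, we have $b_i=\xi_i\sqrt{2\delta Y}\,(1+o(1))$. Since $\lambda\delta m=K/8$,
\[
\lambda\,\mbf{b}^t\mbf{M}\mbf{b}=K(qY/4+o(1)).
\]
Substituting these estimates into (\ref{eq:FKL}) proves the lemma.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:sound}]
Let $\y$ be a global maximizer, and put $J=\KL(\hat{\mbf{P}}\,\|\,\mbf{P})$. By Lemma~\ref{lem:complete} we have $F(\y)\ge\hat\ell$.

\smallskip\noindent\textit{Step 1: the maximizer is not far away.}
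The divergence $J$ is the sum of the nonnegative terms $\hat P_j\log(\hat P_j/P_j)-\hat P_j+P_j$. Keep only the driver words, for which $P_l\le2e^{|x_l|}/(rZ)$. By (ii),
\[
J\ge\sum_l\hat P_l\,(\log Z-|x_l|-4),\qquad\text{and so}\qquad \log Z\le4+4J+\frac4r\sum_l|x_l| .
\]
By (\ref{eq:scales}) and (\ref{eq:Q}), $\frac{4K}r\sum_l|x_l|\le4\sqrt{2\rho KQ}\le Q/2+16\rho K$. Since $N\ge8K$, we get
\[
NJ+Q\ \le\ K\log Z\ \le\ 20\rho K+(NJ+Q)/2,
\]
where the first inequality is $F(\y)\ge\hat\ell$. Therefore
\begin{equation}\label{eq:near}
NJ+Q\le40\rho K,\qquad 1+X\le Z\le e^{40\rho}.
\end{equation}

\smallskip\noindent\textit{Step 2: the document fixes the numbers $t_i$.}
By Pinsker's inequality, (\ref{eq:near}), (iii) and (\ref{eq:scales}),
\[
\|\mbf{P}-\mbf{P}^\circ\|_1=O\left(\sqrt{\rho K/N}\right)=o(\delta).
\]
Let $P_{\rm dr}=(1+X)/Z$ be the total probability of the driver words. By (\ref{eq:true}), both $P^\circ_{\rm dr}$ and $P_{\rm dr}$ are $1/2+o(1)$. Define $Y$ by $1+X=(1+Y)(1+X^\circ)$. Then
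\begin{equation}\label{eq:logZ}
\log Z\le\log(2+2Y)+2/\rho+o(1).
\end{equation}
If $Y<0$, the lemma follows from (\ref{eq:FKL}), (\ref{eq:logZ}) and $\Phi\ge\log2$. So assume $Y\ge0$. By (\ref{eq:W}),
\[
\frac1m\sum_i\left|\frac{t_i-1+\delta}{1+X}-\frac{t_i^\circ-1+\delta}{1+X^\circ}\right|
=\sum_i\left|\frac{P_i}{P_{\rm dr}}-\frac{P_i^\circ}{P^\circ_{\rm dr}}\right|=o(\delta).
\]
Multiply by $1+X\le e^{40\rho}$ and use (i). With $e_i=|t_i-1-\delta Y|$, we obtain the first of the estimates
\begin{equation}\label{eq:pinned}
\frac1m\sum_ie_i=o(\delta),\qquad \frac1m\sum_ia_i^2\le\frac{40\rho K}{\Lambda m}\le\frac{320\rho}{B}\,\delta^2 .
\end{equation}
The second follows from (\ref{eq:near}) and (\ref{eq:scales}).

\smallskip\noindent\textit{Step 3: the twins define a cut.}
Let $\bar b=\arccosh(1+\delta Y)$, so that $\bar b^2=2\delta Y+o(\delta)$. We claim that
\begin{equation}\label{eq:logcosh}
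|\log\cosh b_i-\log\cosh\bar b|\le|a_i|+\log(1+e_i).
\end{equation}
Recall that $\log\cosh b_i=\log t_i-a_i$. If $t_i\ge1$, then $|\log t_i-\log(1+\delta Y)|\le\log(1+e_i)$. If $t_i<1$, then $0\le\log\cosh b_i\le|a_i|$ and $0\le\delta Y\le e_i$. Either case gives (\ref{eq:logcosh}).

The inverse $\varphi$ of $\log\cosh$ on $[0,\infty)$ is concave and increasing, with $\varphi(0)=0$. Hence $|\varphi(v)-\varphi(v')|\le\varphi(|v-v'|)$. Moreover $\varphi(v)^2\le2v+v^2$, because $\log\cosh b\ge\sqrt{1+b^2}-1$. Using $\log(1+e_i)\le\min\{e_i,\sqrt{e_i}\}$, we obtain
\[
(|b_i|-\bar b)^2\le2|a_i|+2a_i^2+4e_i .
\]
Let $\xi_i\in\{-1,1\}$ be a sign of $b_i$. By (\ref{eq:pinned}), $\|\mbf{b}-\bar b\,\mbf{\xi}\|^2=m\cdot o(\delta)$. Since $\|\mbf{M}\|\le2$ and $Y\le e^{40\rho}$,
\[
Q\ge\lambda\,\mbf{b}^t\mbf{M}\mbf{b}\ge\lambda\bar b^2\,\mbf{\xi}^t\mbf{M}\mbf{\xi}-\lambda m\cdot o(\delta)\ge K\left(q(G)Y/4-o(1)\right).
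\]
Combining this with (\ref{eq:FKL}), (\ref{eq:logZ}) and the definition of $\Phi$ proves the lemma.
\end{proof}

\section{An algorithm that meets the lower bound}\label{sec:upper}

We now show that the exponent $s$ can be attained for all models, whether or not (\ref{eq:range}) holds. Write $R=N+\Lambda$.

\begin{thm}\label{thm:upper}
Let $0<\epsilon\le1$. There is a deterministic algorithm which, for every $(\lambda,\Lambda)$-model and with probability at least $1-2e^{-K}$ over a generated document of $N\ge K$ words, returns $\y$ with $F(\y)\ge\max F-\epsilon$. Its running time is
\[
(R/\epsilon)^{O(1+s\log N)}
\]
times a polynomial in the size of the input.
\end{thm}

This bound holds for a small error, whereas the lower bound holds even for an error of order $K$. The two nevertheless agree.

\begin{cor}\label{cor:tight}
For the parameters of Corollary~\ref{cor:lower} and inputs of size polynomial in $K$, typical instances can be solved with error $1/N$ in time $\exp(O(K^\zeta\log^2K))$. Under randomized ETH, $\zeta$ is the optimal exponent for every error between $1/N$ and $\epsilon_0K$.
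\end{cor}

The result can also be expressed through the probability (\ref{eq:p}). If each row of $\Sg^{-1}$ has at most $t$ nonzero entries, we may take $\Lambda\le t\sigma$ by Gershgorin's theorem. Since $\log\frac1{1-p}\le\lambda^2/(2\sigma)$, whenever $p>0$ we have
\[
s\le\frac{tK}{2\log\frac1{1-p}} .
\]
The models of Theorem~\ref{thm:lower} have bounded $t$ and $\Lambda/2\le\sigma\le\Lambda$. For them this inequality is tight up to a constant factor once $N\ge K\Lambda^2/\lambda^2$.

\subsection{Proof of Theorem \ref{thm:upper}}

The maximizer need not look like a point drawn from the prior, so probable concavity says nothing about it directly. What survives is that its defect is small.

\begin{lem}\label{lem:defect}
Let $L=\log(N+1)+13$. With probability at least $1-2e^{-K}$, every global maximizer $\y^*$ of $F$ satisfies $\tau(\y^*)\le10Ls$.
\end{lem}

\begin{proof}
Let $\ell_{\max}$ be the maximum of $\ell$ on $\Delta_K$. We first bound $\ell_{\max}-\ell(\bth^\circ)$ by a standard argument from universal portfolios \citep{OC98}. Expanding the probability of a word sequence over the topic assignments $k_1,\dots,k_N$ gives
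\[
\sum_{j_1,\dots,j_N}\max_{\bth}\Pr(j_1,\dots,j_N\mid\bth)\le\sum_{k_1,\dots,k_N}\max_{\bth}\theta_{k_1}\cdots\theta_{k_N}\le(N+1)^K .
\]
The last step holds because the assignments with given topic counts contribute at most $1$. Thus $\mathbb{E}\,e^{\ell_{\max}-\ell(\bth^\circ)}\le(N+1)^K$. Also, $Q(\y^\circ)$ is at most the quadratic form in (\ref{eq:chi}) plus $\mbf{1}^t\Sg\mbf{1}\le K$. So, with probability at least $1-2e^{-K}$,
\[
\ell_{\max}-\ell(\bth^\circ)\le K\log(N+1)+K,\qquad Q(\y^\circ)\le6K .
\]

Let $\bth$, $\z$ and $\mbf{n}$ be evaluated at $\y^*$. Put $E=\ell_{\max}-\ell(\bth)$ and $x=\log Z(\y^*)-\log Z(\y^\circ)$. From $F(\y^*)\ge F(\y^\circ)$ we obtain
\begin{equation}\label{eq:budget}
E+Q(\y^*)+Q(\y^\circ)\le K(L+x).
\end{equation}
Jensen's inequality, applied to the posterior over topics of each word, gives the usual bound for one EM step \citep{C84}:
\begin{equation}\label{eq:em}
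E\ge\ell(\mbf{n}/N)-\ell(\bth)\ge\sum_kn_k\log\frac{n_k}{N\theta_k}=N\,\KL(\mbf{n}/N\,\|\,\bth).
\end{equation}

\smallskip\noindent\textit{Case 1: $x\le4L$.}
Both $E$ and $Q(\y^*)$ are at most $5KL$. Hence $\|\z\|^2\le2\Lambda Q(\y^*)\le10\Lambda KL$. By (\ref{eq:stat}), (\ref{eq:em}) and Pinsker's inequality,
\[
\|\z\|_1\le\|\mbf{n}-N\bth\|_1+K\le\sqrt{2NE}+K\le10L\sqrt{NK}.
\]
The claim follows, since $\tau(\y^*)\le\min\{\|\z\|^2/\lambda^2,\|\z\|_1/\lambda\}$.

\smallskip\noindent\textit{Case 2: $x>4L$.}
The right side of (\ref{eq:budget}) is at most $2Kx$. Hence
\[
\|\y^*-\y^\circ\|^2\le\frac4\lambda\left(Q(\y^*)+Q(\y^\circ)\right)\le\frac{8Kx}\lambda .
\]
The set $T=\{k:y_k^*-y_k^\circ>x/2\}$ therefore has at most $32K/(\lambda x)\le K/\lambda$ elements. Since $\theta_k=\theta_k^\circ e^{y_k^*-y_k^\circ-x}$, the topics outside $T$ have total mass at most $e^{-x/2}\le1/N$.

Let $n'=\sum_{k\notin T}n_k$. Write the right side of (\ref{eq:em}) as a sum of the nonnegative terms $n_k\log\frac{n_k}{N\theta_k}-n_k+N\theta_k$, and discard those with $k\in T$. If $n'\ge1$, the log-sum inequality gives
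\[
2Kx\ge E\ge n'\left(\log\frac{n'e^{x/2}}N-1\right)\ge n'\left(\frac x2-L\right)\ge\frac{n'x}4 .
\]
So $n'\le8K$ in any case, and (\ref{eq:stat}) gives $\sum_{k<K,\,k\notin T}|z_k|\le9K$. We conclude that $\tau(\y^*)\le|T|+9K/\lambda\le10K/\lambda\le10s$.
\end{proof}

The second ingredient is deterministic. It is proved in Section~\ref{sec:clip}.

\begin{thm}\label{thm:clip}
Given a $(\lambda,\Lambda)$-model, a document of positive probability, and a number $\tau\ge1$, Algorithm~\ref{alg} runs in time $(R/\epsilon)^{O(\tau)}$ times a polynomial in the size of the input. If some global maximizer of $F$ has defect at most $\tau$, then the output has value at least $\max F-\epsilon$.
\end{thm}

\begin{proof}[Proof of Theorem \ref{thm:upper}]
Apply Theorem~\ref{thm:clip} with $\tau=1+10Ls$, and use Lemma~\ref{lem:defect}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:clip}}\label{sec:clip}

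Searching a grid in a few non-concave directions is a classical approach to quadratic programs \citep{V92}. It does not suffice here, because the non-concave directions move with $\z$, and the set on which the remaining $z_k$ are small need not be convex in $\bth$. We therefore also clip the gradient of the prior term, as in the loss function of \citet{H64}. This produces a function that is concave on a whole box and has the same maximizer as $F$.

Let $\y^*$ be a global maximizer with defect at most $\tau$, and let $\z=\nabla Q(\y^*)$. We may assume $\tau\le K$.

\begin{lem}\label{lem:list}
One can list $R^{O(\tau)}$ pairs $(H,\bar{\y})$, each with $H\subseteq\{1,\dots,K-1\}$ and $|H|\le64\tau$, so that one of them satisfies $\|\y^*-\bar{\y}\|_\infty\le1/8$ and $|z_k|\le\lambda/8$ for all $k\notin H$.
\end{lem}

\begin{proof}
Take $H=\{k:|z_k|>\lambda/8\}$. Then $|H|\le64\tau$ and $\sum_{k\notin H}z_k^2\le\tau\lambda^2$. Let $\bar{\z}$ be zero outside $H$, and equal to $\z$ rounded to integers on $H$. We have $\|\z-\bar{\z}\|^2\le17\tau\lambda^2$. So the vector
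\[
\mbf{e}=\y^*-\mbf{c}-\Sg\bar{\z}=\Sg(\z-\bar{\z})
\]
satisfies $\|\mbf{e}\|^2\le17\tau$. Rounding its entries to multiples of $1/4$ gives a vector $\bar{\mbf{e}}$ with at most $64\cdot17\tau$ nonzero entries. Put $\bar{\y}=\mbf{c}+\Sg\bar{\z}+\bar{\mbf{e}}$.

Each nonzero entry of $\bar{\z}$ or $\bar{\mbf{e}}$ has $R^{O(1)}$ possible positions and values, since $|z_k|\le N$ and $K\le N$. We list all the possibilities for $H$, $\bar{\z}$ and $\bar{\mbf{e}}$.
\end{proof}

Fix a pair $(H,\bar{\y})$, and let $\bar{\bth}$ be the mixture with log-ratios $\bar{\y}$. Write $\y=\bar{\y}+\log\mbf{u}$ with $\mbf{u}\in U=[4/5,5/4]^{K-1}$, and set $u_K=1$. Define
\[
S(\mbf{u})=\sum_{k=1}^K\bar\theta_ku_k,\qquad \Psi(\mbf{v})=Q(\bar{\y}+\mbf{v})-\frac\lambda4\|\mbf{v}\|^2 .
\]
Then $S(\mbf{u})\in[4/5,5/4]$, and $\Psi$ is a strongly convex quadratic. Let $\Psi^*$ be its convex conjugate. Extending $\ell$ to positive vectors by the same formula, we have
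\begin{equation}\label{eq:local}
F(\y)-K\log Z(\bar{\y})=\ell(\bar{\bth}\circ\mbf{u})-(N-K)\log S(\mbf{u})-\frac\lambda4\|\log\mbf{u}\|^2-\Psi(\log\mbf{u}).
\end{equation}
Recall that $-\Psi(\mbf{v})=\min_{\mbf{w}}\{\Psi^*(\mbf{w})-\mbf{w}^t\mbf{v}\}$, with the minimum at $\mbf{w}=\nabla\Psi(\mbf{v})$. We restrict this minimum to the box
\[
\mathcal{W}=\{\mbf{w}:\ |w_k|\le\lambda/4\text{ for }k\notin H,\ \ |w_k|\le R\text{ for }k\in H\}.
\]
For guesses $\bar S$ and $\bar u_k$ $(k\in H)$ in $[4/5,5/4]$, put
\begin{align}
\Gamma(\mbf{u},\mbf{w})={}&\ell(\bar{\bth}\circ\mbf{u})-(N-K)\log S(\mbf{u})-\frac\lambda4\|\log\mbf{u}\|^2+\Psi^*(\mbf{w})-\mbf{w}^t\log\mbf{u}\nonumber\\
&-R\,(S(\mbf{u})-\bar S)^2-R\sum_{k\in H}(u_k-\bar u_k)^2,\nonumber\\
g(\mbf{u})={}&\min_{\mbf{w}\in\mathcal{W}}\Gamma(\mbf{u},\mbf{w}).\label{eq:g}
\end{align}

\begin{algorithm}[t]
\caption{MAP inference by clipped concave programs}\label{alg}
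\begin{algorithmic}
\STATE {\bfseries Input:} a $(\lambda,\Lambda)$-model, a document $\mbf{d}$, a defect bound $\tau$, and an error $\epsilon$.
\STATE {\bfseries Output:} the log-ratios of a topic mixture.
\STATE Set $\eta=\epsilon/(150R^3)$.
\FOR{each pair $(H,\bar{\y})$ in the list of Lemma~\ref{lem:list}}
\FOR{each choice of $\bar S$ and $(\bar u_k)_{k\in H}$ from a grid of step $\eta$ in $[4/5,5/4]$}
\STATE Find $\hat{\mbf{u}}\in U$ with $g(\hat{\mbf{u}})\ge\max_Ug-\eta$, where $g$ is given by (\ref{eq:g}).
\STATE Evaluate $F(\bar{\y}+\log\hat{\mbf{u}})$ within $\epsilon/4$.
\ENDFOR
\ENDFOR
\STATE Return the point with the largest computed value.
\end{algorithmic}
\end{algorithm}

\begin{lem}\label{lem:concave}
For each $\mbf{w}\in\mathcal{W}$, the Hessian of $\Gamma(\cdot,\mbf{w})$ on $U$ has all eigenvalues at most $-1/16$. In particular, $g$ is concave on $U$.
\end{lem}

\begin{proof}
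The term $\ell(\bar{\bth}\circ\mbf{u})$ is concave. The two terms that involve the affine function $S$ have second derivative at most $\frac{25}{16}N-2R<0$ in $S$. The remaining terms are separable, and their second derivative in $u_k$ is
\[
\frac{w_k-\frac\lambda2(1-\log u_k)}{u_k^2},
\]
minus $2R$ if $k\in H$. On $U$ we have $|\log u_k|\le1/4$. For $k\notin H$, the derivative is thus at most $-\frac\lambda8\cdot\frac{16}{25}$. For $k\in H$, it is at most $\frac{25}{16}R-2R$. Both numbers are below $-1/16$. Finally, a minimum of concave functions is concave.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:clip}]
The algorithm solves $(R/\epsilon)^{O(\tau)}$ programs. In each of them, $g$ is concave and $R^{O(1)}$-Lipschitz on the box $U$. Evaluating $g$ requires elementary functions and one convex quadratic program over $\mathcal{W}$. The ellipsoid method therefore finds $\hat{\mbf{u}}$ in polynomial time \citep{GLS88}.

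Consider the pair $(H,\bar{\y})$ promised by Lemma~\ref{lem:list}. Define $\mbf{u}^*\in U$ by $\log\mbf{u}^*=\y^*-\bar{\y}$. The vector
\[
\mbf{w}^*=\nabla\Psi(\log\mbf{u}^*)=\z-\frac\lambda2(\y^*-\bar{\y})
\]
belongs to $\mathcal{W}$. Let $\Gamma_0$ and $g_0$ be the functions obtained from the exact guesses $\bar S=S(\mbf{u}^*)$ and $\bar u_k=u_k^*$. Then $g_0(\mbf{u}^*)=\Gamma_0(\mbf{u}^*,\mbf{w}^*)$. By (\ref{eq:local}), the gradient of $\Gamma_0(\cdot,\mbf{w}^*)$ at $\mbf{u}^*$ equals that of $F(\bar{\y}+\log\mbf{u})$, which is zero. Lemma~\ref{lem:concave} now gives, for all $\mbf{u}\in U$,
\begin{equation}\label{eq:growth}
g_0(\mbf{u})\le\Gamma_0(\mbf{u},\mbf{w}^*)\le g_0(\mbf{u}^*)-\|\mbf{u}-\mbf{u}^*\|^2/32 .
\end{equation}

Some grid point is within $\eta$ of the exact guesses in every coordinate. For that point, $|g-g_0|\le RK\eta\le R^2\eta$ on $U$. Hence $g_0(\hat{\mbf{u}})\ge g_0(\mbf{u}^*)-3R^2\eta$. By (\ref{eq:growth}), the candidate $\hat{\y}=\bar{\y}+\log\hat{\mbf{u}}$ satisfies
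\[
\|\hat{\y}-\y^*\|^2\le\frac{25}{16}\|\hat{\mbf{u}}-\mbf{u}^*\|^2\le150R^2\eta .
\]
As a function of $\y$, the objective $F$ is a convex function minus $(N-K)\log Z+Q$. So the eigenvalues of its Hessian are at least $-R$. Since $\nabla F(\y^*)=0$, we get $F(\hat{\y})\ge F(\y^*)-75R^3\eta=F(\y^*)-\epsilon/2$. The final comparison of candidates loses at most another $\epsilon/2$.
\end{proof}

\subsection{Consequences for related models}

\citet{TH13} also consider the Independent Factor Topic Model \citep{PAN09} and the Dynamic Topic Model \citep{BL06}. With its sources held fixed, the first is a CTM with a shifted mean, and Theorem~\ref{thm:upper} applies unchanged. In the second, the prior of each document is isotropic. Then $\Lambda=\lambda$ and $s=K/\lambda$, so the length of a typical document enters the exponent only through logarithms. Theorem~\ref{thm:lower} needs a condition number of at least $C$ and does not cover the isotropic case.

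\section{Conclusion and discussion}\label{sec:end}

Probable concavity in CTM has a definite computational value. On documents generated by the model, the optimal running time has exponent $\min\{K\Lambda/\lambda^2,\sqrt{NK}/\lambda\}$, up to a factor $K^{o(1)}$, in the range of Corollary~\ref{cor:lower}. For sparse precision matrices, the claim that most instances are tractable holds once $\lambda^2/\sigma\ge K\log N$, where our algorithm is polynomial in $N+\Lambda$ and the input size. Under randomized ETH, it fails at $\lambda^2/\sigma=K^{1-\epsilon}$ for every fixed $\epsilon\in(0,1)$.

The lower bound concerns the MAP problem in the coordinates $\bth$, as posed by Than and Ho. It relies on the term $-\sum_k\log\theta_k$, which pulls the maximizer out of the region that carries the prior mass. It does not apply to posterior sampling, or to MAP estimation in the natural parameters as used by \citet{T12}. Our hard models also have linearly dependent topics, and well-conditioned topics may allow faster algorithms.

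Three questions remain. Even under Gap-ETH, our two exponents differ by a factor $\log^2K$. We have no matching lower bound for $\lambda\ge K$. Finally, our upper bound uses the eigenvalue $\Lambda$, and for dense precision matrices we do not know the best exponent in terms of $\sigma$ alone.

\end{document}
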